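# On Noisy-OR Networks, Prony's Method, and Learning With Arbitrary Wiring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a noisy-OR network, in which hidden independent causes switch on observed effects, from samples of the effects alone. Known polynomial-time algorithms need the wiring to be given, to have a special combinatorial form, or to be random. For random wiring, the known guarantee also contains a systematic error that more samples do not remove.

We give a polynomial-time algorithm for networks with arbitrary wiring and smoothed weights. If each effect has at most $k$ causes, it suffices that each cause has $k^{\alpha}$ effects, up to logarithmic factors, for any fixed $\alpha>0$. The priors may be unequal and need not be small, and causes may outnumber effects by any polynomial factor. The algorithm recovers every parameter to any accuracy $\varepsilon$, with sample size proportional to $1/\varepsilon^2$. We also show that $k^{o(1)}$ effects per cause do not suffice for polynomial sample complexity.

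## 1 Introduction

The noisy-OR network is one of the oldest nonlinear latent variable models. Its best-known instance is the medical knowledge base QMR-DT [SMH+91], which links hundreds of diseases to thousands of symptoms and was assembled by hand. A network with $m$ hidden *causes* and $n$ observed *effects* produces a sample in two steps.

1. Each cause $j$ becomes active independently with its *prior* probability $p_j$.
2. Each active cause $j$ tries to switch on each effect $i$ wired to it, and fails with probability $q_{ij}$. An effect may also switch on by itself, which is called a *leak*.

We call the $q_{ij}$ the *weights*. The learner sees only which effects are on. Whether such networks can be learned efficiently from these samples is a long-standing question [KM98, HS13, JHS13, AGMR17], and two parts of it have remained open.

- **Wiring:** Can one learn a network whose graph is unknown, is not random, and has no small set of effects that singles out a cause?
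- **Accuracy:** When causes overlap heavily, can one drive the error to zero in polynomial time?

We answer both positively when the weights are smoothed.

**Known Algorithms and the Role of Structural Assumptions.** Halpern and Sontag [HS13] assume that the graph is known. Jernite, Halpern and Sontag [JHS13] find the graph when it is *quartet-learnable*. Roughly, this means that the causes can be peeled off one at a time, each using four effects that no other remaining cause couples. Arora, Ge, Ma and Risteski [AGMR17] allow heavy overlap. They assume a random graph with edge density $\pi$, i.i.d. weights, and a common prior $p$. They recover each cause with relative error $\widetilde O(p\sqrt{\pi m})$, a bound that does not improve with the sample size. Section 3.1 has a fuller comparison.

**Smoothed Weights, and Our Results.** Some assumption on the weights is needed. For example, two causes that switch on the same effects with certainty cannot be told apart from a single cause. We let an adversary choose the graph, the priors and the leaks, and we require that sufficiently many weights be independent with bounded densities. Adversarial weights perturbed by noise of small constant width are one example.

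**Theorem 1.1** (Informal, see Theorem 4.1). *Fix $\alpha>0$. Consider a smoothed network in which each effect has at most $k$ causes and each cause has at least $k^\alpha\operatorname{polylog}(nm)$ effects. Suppose that the priors are bounded away from $1$, and that each prior and each probability of an effect being off is at least $1/\operatorname{poly}(nm)$. Then all parameters can be recovered within $\varepsilon$ from $\operatorname{poly}(nm)/\varepsilon^2$ samples in polynomial time.*

The theorem covers the complete bipartite graph, sparse graphs of polylogarithmic degree, and networks with $m=n^{100}$ causes. Its degree condition has the right form: the exponent of the sample complexity must grow without bound as $\alpha\to0$ (Theorem 4.13).

**Scope of the Result.** The exponent of our polynomial depends on $\alpha$ and on the density bound, and we have not optimized it. We do not obtain polynomial time for perturbations of inverse polynomial width.

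### 1.1 Connections to Prony's Method and Tensor Decomposition

The log-probability that all effects in a set $A$ are off is a sum over causes. Up to a constant, cause $j$ contributes
$$\log\Big(1+\rho_j\prod_{i\in A}q_{ij}\Big),\qquad \rho_j=\frac{p_j}{1-p_j}.$$
Expanding the logarithm gives one rank-one tensor for each entrywise power of the weight vector of $j$. The algorithm of [AGMR17] decomposes the first-order part and treats the higher powers as error. For constant priors the higher powers are not small, and for $p_j>1/2$ the series need not converge.

We use the principle behind Prony's method, ESPRIT [RK89] and simultaneous diagonalization [LRA93]. A single rank-one term is *shift-invariant*: adding an effect $b$ to $A$ multiplies it by a fixed number. Those methods assume finitely many well-conditioned terms. We instead search for a shift-invariant combination of log-probabilities by linear programming, and we analyze the solution as a sum of holomorphic functions.

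Two further ideas come from earlier work. Leave-one-out arguments are standard in smoothed tensor decomposition [BCMV14]. Linear programs analyzed through complex analysis were used for population recovery by Moitra and Saks [MS13].

## 2 Technical Preliminaries

**Notation.** Write $q_j=(q_{ij})_{i\in[n]}$, let $q_j^l$ be its entrywise $l$-th power, and let $q_j(A)=\prod_{i\in A}q_{ij}$.

The numbers $\alpha\in(0,1]$ and $\sigma\in(0,1/2]$ are fixed. Constants $C\ge1$ and $c\in(0,1]$ depend only on $\alpha$ and $\sigma$ and may change from line to line. We also use an integer $K$, chosen last and sufficiently large in terms of $\alpha$ and $\sigma$. **The constants $C$ and $c$ never depend on $K$.** The size parameter $N$ exceeds a threshold depending on $\alpha,\sigma,K$, so any fixed constant may be bounded by $N$.

### 2.1 The Generative Model

**Definition 2.1** (Noisy-OR network). Let $Z_j\sim\operatorname{Bernoulli}(p_j)$ be independent for $j\in[m]$. Given $Z$, the bits $X_1,\dots,X_n$ are independent and
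$$\Pr[X_i=0\mid Z]=e^{\lambda_i}\prod_{j:Z_j=1}q_{ij},$$
where $q_{ij}\in[0,1]$ and $\lambda_i\le0$. The leak probability of effect $i$ is $1-e^{\lambda_i}$.

**Definition 2.2** (Smoothed network). A *$(\sigma,k,d)$-smoothed network of size $N$* has $n,m\le N$, arbitrary priors in $[1/N,1-\sigma]$, arbitrary leaks, and an arbitrary bipartite graph in which each effect has at most $k$ causes. Non-edges have $q_{ij}=1$. The weights on edges are drawn independently from arbitrary distributions on $[0,1]$. Call $i$ a *smooth child* of $j$ if $q_{ij}$ has a density bounded by $1/\sigma$. Each cause must have at least $d$ smooth children.

**Problem 1** (Network recovery). *Given independent samples of $X$, find $m$ and estimate every $p_j$, $q_{ij}$ and $\lambda_i$ within $\varepsilon$, up to a relabeling of the causes.*

**Remark 2.3.** By coupling the coin flips, such an estimate is within $3N^2\varepsilon$ of the true distribution in total variation. If every edge is smooth, then with high probability every edge has $q_{ij}\le1-N^{-4}$, so $\varepsilon=N^{-5}$ also recovers the graph.

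Put $\rho_j=p_j/(1-p_j)\in[1/N,1/\sigma]$ and $g_j(u)=\log(1+\rho_ju)$. Independence gives
$$f(A):=\log\Pr[X_i=0\text{ for all }i\in A]=\sum_{i\in A}\lambda_i+\sum_{j=1}^m\big(g_j(q_j(A))-g_j(1)\big).\tag{1}$$

**Lemma 2.4.** *Suppose $\Pr[X_i=0]\ge1/N$ for all $i$. For constant $s$ and $\tau\in(0,1)$, one can estimate $f(A)$ within $\tau$ for all $|A|\le s$ from $N^{O(s)}/\tau^2$ samples, with probability at least $1-1/N$.*

*Proof.* The events $X_i=0$ are decreasing in independent bits. Harris's inequality [Har60] says that such events are positively correlated, so $e^{f(A)}\ge N^{-s}$. Apply Hoeffding's inequality with additive error $\tau N^{-s}/2$, and a union bound. ∎

### 2.2 Bounded Holomorphic Functions

Let $\Omega\subset\mathbb C$ consist of the points at distance less than $\sigma/2$ from $[0,1]$. It is convex and closed under multiplication by $[0,1]$. Let $\mathcal H$ be the class of holomorphic functions $h$ on $\Omega$ with $|h|\le1$ and $h(0)=0$. Since $\operatorname{Re}(1+\rho_ju)\ge1/2$ on $\Omega$, we have $g_j\in N\mathcal H$.

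We measure $h$ both by its values and by its Taylor coefficients:
$$\|h\|=\max_{u\in[0,1]}|h(u)|,\qquad a_l(h)=\Big(\frac\sigma4\Big)^l\frac{h^{(l)}(0)}{l!},\qquad [h]=\max_{l\ge1}|a_l(h)|.$$
Cauchy's estimate gives $|a_l(h)|\le2^{-l}$ for $h\in\mathcal H$.

The next lemma is a known form of propagation of smallness (see [Ves99]). We include a proof. Its constants depend only on $U,Q,a,t$.

**Lemma 2.5.** *Let $U$ be a bounded convex open neighborhood of $[0,1]$, let $Q\subset U$ be compact, and let $a>0$.*

1. *If $\phi$ is holomorphic and bounded by $1$ on $U$, and $|\phi|\le\eta$ on a subset of $[0,1]$ of measure at least $a$, then $|\phi|\le C\eta^c$ on $Q$.*
2. *If $\phi$ is holomorphic and bounded by $1$ on $U^t$, and $|\phi|\le\eta$ on a subset of $[0,1]^t$ of measure at least $a$, then $|\phi|\le C\eta^c$ on $[0,1]^t$.*

*Proof.* For any $L$, the subset in part 1 contains points $x_1<\dots<x_L$ with gaps at least $a/(2L)$. Map $U$ conformally onto the unit disc. This map is bi-Lipschitz on $[0,1]$. Let $z_i$ be the image of $x_i$, let $\Phi$ be the transported function, and let $\Pi(z)=\prod_i\frac{z-z_i}{1-\bar z_iz}$. Then
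$$|\Pi'(z_i)|\ge\prod_{i'\ne i}\frac{|z_i-z_{i'}|}2\ge(c/L)^{L-1}(i-1)!\,(L-i)!\ge C^{-L}.$$
For $z$ in the image of $Q$, we have $|\Pi(z)|\le e^{-cL}$ and $|\Pi(z)/(z-z_i)|\le C$. Integrate $\Phi(\zeta)/(\Pi(\zeta)(\zeta-z))$ over circles of radius tending to $1$, on which $|\Pi|\to1$. The residue theorem gives
$$|\Phi(z)|\le\sum_i\frac{\eta\,|\Pi(z)|}{|\Pi'(z_i)|\,|z-z_i|}+C|\Pi(z)|\le C^L\eta+Ce^{-cL}.$$
Taking $L$ to be a small multiple of $\log(1/\eta)$ proves part 1.

For part 2, consider the points $(x_2,\dots,x_t)$ whose slice of the subset has measure at least $a/2$. They form a set of measure at least $a/2$. At each of them, part 1 bounds $\phi$ for all $x_1\in[0,1]$. Now fix $x_1$ and induct on $t$. ∎

**Corollary 2.6.** *Every $h\in\mathcal H$ satisfies $[h]\le C\|h\|^c$ and $\|h\|\le C[h]^c$.*

*Proof.* For the first bound, apply Lemma 2.5 with $Q$ the disc $|u|\le\sigma/4$, followed by Cauchy's estimate. For the second, on $[0,\sigma/4]$ we have $|h|\le\sum_l([h]2^{-l})^{1/2}\le3[h]^{1/2}$. Apply Lemma 2.5 with $Q=[0,1]$. ∎

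We also use Bernstein's approximation theorem [Tre13, Theorem 8.2]. It implies that every $h\in\mathcal H$ is within $Ce^{-cL}$, uniformly on $[0,1]$, of a polynomial of degree at most $L$. By the volume bound in this space of polynomials, for $\eta\le1/2$ the class $\mathcal H$ contains an $\eta$-net in $\|\cdot\|$ of size $\exp(O(\log^2(1/\eta)))$.

## 3 Proof Overview

We split the effects into three random blocks $I_1,I_2,I_3$. A *filter* combines log-probabilities over small subsets $A$ of one block, to give a *response*
$$F(B)=v_0+\sum_Av(A)f(A\cup B).$$
The algorithm has three stages.

1. Use linear programming to find filters of bounded norm whose responses are nearly shift-invariant.
2. Read a weight vector and a prior from each of them.
3. Refine the estimate by a Newton iteration.

**Isolating a Cause.** Take a small group of children of $j$. The group meets few other causes, and each of these contributes a function that is close to a low-degree polynomial in its weights. The group has more $t$-element subsets than there are such monomials. Hence some signed combination of subsets cancels all other causes at once. This combination is independent of the weights of $j$, so smoothing prevents it from cancelling $j$ as well.

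**Recognizing a Good Filter.** A response has the form $\text{const}+\sum_jh_j(q_j(B))$ with $h_j$ holomorphic. If $F(B\cup\{b\})\approx\theta F(B)$, isolation gives $h_j(q_{bj}u)\approx\theta h_j(u)$ separately for every $j$. So $u^l$ can appear in $h_j$ only if $q_{bj}^l\approx\theta$. For a suitable $b$ and $\theta$, just one monomial of one cause survives.

**Existence of a Filter of Small Norm.** The last argument uses analytic continuation. A filter of norm $M$ with residual $\eta$ is only controlled within $M^C\eta^c$. We therefore need filters whose residual is an arbitrarily large inverse power of their norm.

We can cancel the higher powers in the expansion of $g_j$ by interpolation, at a constant factor in norm per power. By itself this is too expensive. But conditioning on a child of $j$ being off multiplies the odds $\rho_j$ by that child's weight. Adding a constant number of children to every $A$ thus makes cause $j$ as rare as we like, and its series decays at any geometric rate we choose. The other causes need not become rare, because they have already been cancelled.

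**Removing the Remaining Error.** We perform each cancellation twice, on disjoint sets of children, so that it also holds to first order in the parameters. This shows that the Jacobian of $f$ is well-conditioned, and Newton's method then reaches any accuracy.

### 3.1 Other Algorithms

**Combinatorial Methods.** Kearns and Mansour [KM98] recover the graph when the fan-in and the number of possible weight values are limited. The methods of [HS13, JHS13] use three or four effects coupled by a single cause. They need no randomness in the weights and allow very few children, but they do not apply when no such effects exist. For deterministic OR gates, Nguyen and Zheng [NZ11] allow any graph, with worst-case time exponential in $n$.

**Comparison to [AGMR17].** This is the closest earlier result, and we share its use of logarithms of the probabilities of absent effects. Its guarantee is informative when $p\sqrt{\pi m}$ is small. Suppose its weight distribution has a bounded density, and our conditions on degrees and probabilities hold. Then Theorem 4.1 replaces its error bound by an arbitrary $\varepsilon$, and it needs neither a random graph nor small or equal priors. On the other hand, [AGMR17] uses only third-order statistics and allows discrete weight distributions, which we do not cover.

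## 4 Recovering a Smoothed Noisy-OR Network

**Theorem 4.1** (Main). *There is a constant $C_*=C_*(\alpha,\sigma)$ with the following property. Consider a $(\sigma,k,d)$-smoothed network of size $N\ge C_*$ with*
$$d\ge C_*\,k^\alpha\log^3N.$$
*With probability at least $1-1/N$ over the weights and the choice of blocks, the following holds for every $\varepsilon\in(0,1)$. If $\Pr[X_i=0]\ge1/N$ for all $i$, then* LearnNetwork *solves Problem 1 with probability at least $1-1/N$. It uses $N^{C_*}/\varepsilon^2$ samples and $N^{C_*}\operatorname{poly}(1/\varepsilon)$ time.*

**Remark 4.2.** The algorithm is given $\alpha,\sigma,N,\varepsilon$. It is not told $m$, the graph, or which edges are smooth. The conditions on the network do not involve $\varepsilon$, so for a fixed network the error tends to zero with the sample size.

Assign each effect independently and uniformly to $I_1$, $I_2$ or $I_3$. By a Chernoff bound, with probability at least $1-N^{-2}$ every cause has at least $d/4$ smooth children in each block. For each cause and block, split these children into six *parts* of size at least $d/30$, without looking at the weights. Set $t=\lceil1/\alpha\rceil+1$.

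### 4.1 Isolating a Cause

For a real function $w$ on $t$-element sets of effects, write $w_j(h)=\sum_Bw(B)\,h(q_j(B))$.

**Lemma 4.3** (Isolators). *Let $J$ be a part of cause $j$. With probability at least $1-N^{-3}$, there is a family of functions $w$ on the $t$-element subsets of $J$ such that:*

1. *each $w$ has $\sum_Bw(B)=0$ and $\|w\|_1\le N^t$;*
2. *each $w$ has $|w_{j'}(h)|\le N^{-2K}$ for all $j'\ne j$ and $h\in\mathcal H$;*
3. *for every $h\in\mathcal H$, some $w$ has $\|h\|\le N^C(|w_j(h)|+N^{-K})^c$.*

*Proof.* Condition on the weights of all other causes. Choose $L=O(K\log N)$ so that polynomials of degree $L$ approximate $\mathcal H$ within $N^{-2K-t}$. Put
$$s=\lceil(2ktL)^{1/(t-1)}\rceil=O_K(k^\alpha\log N).$$
A *group* consists of $t$ disjoint subsets of $J$, each of size $s$. It has $s^t$ transversals $B$, and at most $kts$ causes are adjacent to it.

Require $\sum_Bw(B)=0$, and require $w_{j'}(u^l)=0$ for each adjacent $j'\ne j$ and $1\le l\le L$. These are at most $1+ktsL<s^t$ homogeneous equations in the values of $w$ on transversals. Choose a nonzero solution, scaled so that $\|w\|_\infty=w(B^*)=1$ for some $B^*$. Part 1 is immediate. Part 2 follows from polynomial approximation for adjacent causes, and from $q_{j'}(B)=1$ for the others.

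Fix a nonzero $h\in\mathcal H$. Within the group, condition on all weights of $j$ except the weights $x_1,\dots,x_t$ on $B^*$, and write $\Psi(x)=w_j(h)$. Let $U$ be a convex neighborhood of $[0,1]$ so small that products of $t$ of its points lie in $\Omega$. Then $\Psi$ is holomorphic and bounded by $N^t$ on $U^t$. Let $x^S$ be $x$ with the coordinates in $S$ set to zero. Every transversal other than $B^*$ omits one of the variables, and $h(0)=0$, so
$$\sum_{S\subseteq[t]}(-1)^{|S|}\Psi(x^S)=h(x_1\cdots x_t).$$
Thus $\|h\|\le2^t\max_{[0,1]^t}|\Psi|$.

If $\Pr[|\Psi|\le\eta]\ge1/2$, the density bound shows that $|\Psi|\le\eta$ on a set of measure at least $\sigma^t/2$. Lemma 2.5 then gives $\|h\|\le N^C\eta^c$. Taking $\eta$ to be a median of $|\Psi|$, we obtain
$$\|h\|\le N^C|w_j(h)|^c\qquad\text{with probability at least }1/2.\tag{2}$$

These events are independent for disjoint groups. Take an $N^{-K-t}$-net of $\mathcal H$, of size $\exp(O_K(\log^2N))$. If $C_*$ is large, $J$ contains a large enough multiple of $\log^2N$ disjoint groups for a union bound. So with probability at least $1-N^{-3}$, every net point satisfies (2) in some group. Replacing $h$ by its nearest net point changes both $\|h\|$ and $w_j(h)$ by at most $N^{-K}$. This proves part 3. ∎

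We need three simpler consequences of smoothing. Let
$$\kappa=16e/\sigma,\qquad L_0=\lfloor\log_\kappa N\rfloor,$$
and let $r\ge2$ be a constant with $(1-\sigma/4)^r\le\sigma\kappa^{-3K}$.

**Lemma 4.4.** *Let $J$ be a part of cause $j$. Each of the following exists with probability at least $1-N^{-3}$.*

1. *An* interpolator*: a function $\beta$ on $J$ with $\|\beta\|_1\le N$ and $\sum_i\beta(i)q_{ij}^l=\mathbf 1[l=1]$ for $1\le l\le L_0$.*
2. *A* shift set*: a set $R\subseteq J$ of size $r$ with $q_{ij}\in[\sigma/4,1-\sigma/4]$ for all $i\in R$.*
3. *An* anchor*: an effect $b\in J$ with $q_{bj}\in[\sigma/4,1-\sigma/4]$ and*
$$|q_{bj}-q_{bj'}^l|\ge N^{-4}\qquad\text{for all }(j',l)\ne(j,1)\text{ with }1\le l\le N^2.\tag{3}$$

*Proof.* For part 1, scan $J$ and keep a weight if it is at distance at least $\sigma/(4L_0)$ from zero and from all weights kept so far. Until $L_0$ weights are kept, each trial succeeds with conditional probability at least $1/2$. So with the stated probability we obtain $x_1<\dots<x_{L_0}$. On the corresponding children set
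$$\beta(i)=\frac1{x_i}\prod_{i'\ne i}\frac{x_{i'}}{x_{i'}-x_i}.$$
Lagrange interpolation of $u^{l-1}$ at zero gives the required sums, and
$$\|\beta\|_1\le\Big(\frac{4L_0}\sigma\Big)^{L_0}\sum_i\frac1{(i-1)!\,(L_0-i)!}\le\kappa^{L_0}\le N.$$

For part 2, each weight lies in the stated interval with probability at least $1/2$, independently.

For part 3, a weight in that interval is at distance at least $\sigma/8$ from its own higher powers. The other causes supply at most $N^3$ values to avoid, which excludes probability at most $2/(\sigma N)$. Given their weights, each child is therefore an anchor with probability at least $1/4$, independently. ∎

For each cause and block, apply Lemma 4.3 to two of the six parts. Use the other four for two interpolators, a shift set and an anchor. All of this, together with the choice of blocks, succeeds with probability at least $1-1/N$, and we condition on it from now on. Let $b_j$ be the anchor of $j$ in $I_3$.

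### 4.2 Existence of a Good Filter

Put $D=2t+2+r$. Let $M=N^{C_0}$, where the constant $C_0$ is fixed in the next proof and does not depend on $K$.

**Definition 4.5.** A *filter* on a block $I\in\{I_1,I_2\}$ consists of a number $v_0$ and a real function $v$ on the $D$-element subsets of $I$, with $\sum_Av(A)=0$ and $\|v\|_1\le M$. Its *response* is
$$F(B)=v_0+\sum_Av(A)f(A\cup B),\qquad B\subseteq[n]\setminus I.$$

By (1) and $\sum_Av(A)=0$, there is a number $F_0$ such that
$$F(B)=F_0+\sum_jh_j(q_j(B)),\qquad h_j(u)=\sum_Av(A)\,g_j(q_j(A)u)\in MN\mathcal H.\tag{4}$$
The coefficient of $u$ in $h_j$ is
$$\psi_j=\rho_j\sum_Av(A)q_j(A).\tag{5}$$
Let $\omega=(\lambda,\rho,q)$ be the vector of all parameters, including the $q_{ij}$ on non-edges. It has at most $3N^2$ coordinates.

**Lemma 4.6** (Good filters). *For every cause $j$ and $I\in\{I_1,I_2\}$, there is a filter on $I$ with $\psi_j=1$ such that for all $B\subseteq[n]\setminus I$:*

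1. *$|F(B)-q_j(B)|\le N^{-K}/10$;*
2. *with the filter held fixed, every partial derivative of*
$$F(B)-F(\emptyset)-\psi_j\,(q_j(B)-1)$$
*with respect to $\omega$ has magnitude at most $N^{-K}$ at the true parameters.*

*Proof.* Apply Lemma 4.3(3) to $h(u)=u/2$. For large $K$ this gives isolators $w,w'$ on disjoint parts of $I$ with $|w_j(u)|,|w'_j(u)|\ge N^{-C}$. Let $\beta,\beta'$ be the interpolators and $R$ the shift set. The number $y=q_j(R)$ satisfies $y\ge(\sigma/4)^r\ge1/N$ and $\rho_jy\le\kappa^{-3K}$. Define
$$v(A_1\cup A_2\cup\{i,i'\}\cup R)=\frac{w(A_1)\,w'(A_2)\,\beta(i)\,\beta'(i')}{\rho_j\,y\,w_j(u)\,w'_j(u)},$$
and let $v$ vanish on all other sets. Then $\sum_Av(A)=0$, $\psi_j=1$, and $\|v\|_1\le N^{C_0}$ for a constant $C_0$ independent of $K$. Choose $v_0$ so that $F_0=0$. The expression in part 2 does not involve $F_0$ or the leaks, so it remains to bound the terms $h_{j'}(q_{j'}(B))$.

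*Other causes.* Let $j'\ne j$. Sum first over $A_1$. This applies $w_{j'}$ to a function $u\mapsto g_{j'}(xu)$ with $x\in[0,1]$, which lies in $N\mathcal H$. By Lemma 4.3(2), the contribution of $j'$ is at most $N^{C-2K}$.

Now differentiate in one parameter of $j'$. At least one of the two isolators does not involve this parameter, and we sum over its sets first. It is applied to a function of the form $x'u/(1+\rho_{j'}xu)$, with $x\in[0,1]$ and $0\le x'\le1/\sigma$. This function also lies in $N\mathcal H$, so the same bound holds.

*Cause $j$.* Since $\rho_jy<1$, near the true parameters we may expand
$$h_j(q_j(B))=\sum_{l\ge1}\frac{(-1)^{l+1}}l\sum_Av(A)\big(\rho_jq_j(A\cup B)\big)^l.$$
The first term is $\psi_jq_j(B)$. For $2\le l\le L_0$, the $l$-th term has the two factors $\sum_i\beta(i)q_{ij}^l$ and $\sum_i\beta'(i)q_{ij}^l$. Both are zero, so the term and its gradient vanish.

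For $l>L_0$, the term and each of its partial derivatives are at most $(M/\sigma)(\rho_jy)^{l-1}$ in magnitude. Since $\kappa^{L_0}\ge N^{2/3}$, their sum is at most $(2M/\sigma)\kappa^{-3KL_0}\le N^{C-2K}$.

Summing over the causes and taking $K$ large proves both claims. ∎

### 4.3 Recognizing a Good Filter

For $b\notin I$ and $\theta\in[0,1]$, say that $F$ *passes $T(b,\theta,\eta)$* if
$$|F(B\cup\{b\})-\theta F(B)|\le\eta$$
for $B=\emptyset$ and for every $t$-element set $B\subseteq I_3\setminus\{b\}$. In this subsection $F$ is the response of an arbitrary filter on $I$, and $\eta\in[N^{-K},1]$.

**Lemma 4.7.** *If $F$ passes $T(b,\theta,\eta)$, then for all $j$ and $l\ge1$,*
$$|a_l(h_j)|\cdot|q_{bj}^l-\theta|\le N^C\eta^c.$$

*Proof.* Let $e_j(u)=h_j(q_{bj}u)-\theta h_j(u)$, which lies in $3MN\mathcal H$. By (4), the test says that
$$\Big|(1-\theta)F_0+\sum_{j'}e_{j'}(q_{j'}(B))\Big|\le\eta.$$
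One of the two isolator families of $j$ in $I_3$ avoids $b$. Sum against any $w$ in that family. Parts 1 and 2 of Lemma 4.3 give
$$|w_j(e_j)|\le N^t\eta+3MN^{2-2K}\le N^C\eta.$$
Apply part 3 and then Corollary 2.6 to $e_j/(3MN)$. This gives $[e_j]\le N^C\eta^c$. Finally, $a_l(e_j)=a_l(h_j)(q_{bj}^l-\theta)$. ∎

A single test at an anchor is enough to determine the response.

**Lemma 4.8.** *Suppose $|F(\emptyset)-1|\le\eta$, and $F$ passes $T(b_j,\theta,\eta)$ with $|\theta-q_{b_jj}|\le N^{-4}/2$. Then $|\psi_j-1|\le N^C\eta^c$, and $|F(B)-q_j(B)|\le N^C\eta^c$ for all $B\subseteq[n]\setminus I$.*

*Proof.* By (3) and Lemma 4.7, $|a_l(h_{j'})|\le N^C\eta^c$ whenever $(j',l)\ne(j,1)$ and $l\le N^2$. For larger $l$ we have $|a_l(h_{j'})|\le MN2^{-N^2}\le\eta$.

The functions $h_{j'}$ for $j'\ne j$, and $h_j(u)-\psi_ju$, all lie in $N^C\mathcal H$. Corollary 2.6 therefore gives
$$|F(B)-F_0-\psi_jq_j(B)|\le N^C\eta^c\qquad\text{for all }B.$$
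The test at $B=\emptyset$ now gives
$$|(1-\theta)F_0+\psi_j(q_{b_jj}-\theta)|\le N^C\eta^c.$$
The second summand is at most $N^C\eta^c$ by Lemma 4.7, and $1-\theta\ge\sigma/8$. Hence $|F_0|\le N^C\eta^c$. Both conclusions follow from $|F(\emptyset)-1|\le\eta$. ∎

The algorithm does not know the anchors, so it may also find other solutions. Testing at every effect rules out all of them except powers of true weight vectors.

**Lemma 4.9.** *Let $z\in[0,1]^{[n]\setminus I}$ satisfy $\min_bz_b\le1-\sigma/8$. Suppose $|F(\emptyset)-1|\le\eta$, and $F$ passes $T(b,z_b,\eta)$ for every $b\notin I$. Then there are $j$ and $1\le l\le N$ with $|z_b-q_{bj}^l|\le N^C\eta^c$ for all $b\notin I$.*

*Proof.* We may assume $\eta\le\sigma/100$, since otherwise the bound is trivial. At the smallest coordinate $b$ of $z$, we have $F(\emptyset)-F(\{b\})\ge\sigma/16$. By (4), some $j$ has $\|h_j\|\ge\sigma/(32m)$. Corollary 2.6 gives an $l$ with $|a_l(h_j)|\ge N^{-C}$. Since $|a_l(h_j)|\le MN2^{-l}$, we have $l\le N$. Now apply Lemma 4.7 to this pair $(j,l)$ at every $b$. ∎

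### 4.4 Finding the Causes

Suppose we have estimates $\widehat f(A)$ within $N^{-2K}$ for all $|A|\le D+t+1$. Define $\widehat F$ from $\widehat f$ as in Definition 4.5. For every filter, $|\widehat F-F|\le N^{-K}/10$. In particular, if $\widehat F$ passes a test with tolerance $\eta\ge N^{-K}$, then $F$ passes it with tolerance $2\eta$.

Let $\eta_0\ge N^{-K}$ be the bound of Lemma 4.8 for $\eta=2N^{-K}$, and put $\eta_1=6\eta_0$. Let $\eta_2$ be the larger of $\eta_1$ and the bound of Lemma 4.9 for $\eta=2\eta_1$. All three are at most $N^{C-cK}$, so we may assume $\eta_2\le N^{-6}$.

> **Algorithm 1:** FindCauses$(I)$
>
> 1. For each $b\in I_3$ and each multiple $\theta\in[0,1]$ of $N^{-K}/10$, solve a linear program for a filter on $I$ such that $\widehat F(\emptyset)=1$ and $\widehat F$ passes $T(b,\theta,N^{-K})$.
> 2. For each solution found, let $z_i$ be $\widehat F(\{i\})$ clipped to $[0,1]$, for $i\notin I$. Accept $z$ if $\min_iz_i\le1-\sigma/8$ and $\widehat F$ passes $T(i,z_i,\eta_1)$ for all $i\notin I$.
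> 3. Mark an accepted $z$ if $\|z-(z')^l\|_\infty\le2N\eta_2$ for some accepted $z'$ and integer $2\le l\le N$. Then delete all marked vectors.
> 4. Keep a maximal set of remaining vectors whose restrictions to $I_3$ are pairwise more than $2\eta_2$ apart in $\ell_\infty$. Return them with their filters.

**Lemma 4.10.** FindCauses$(I)$ *runs in time $N^{O_K(1)}$. It returns exactly one vector for each cause $j$, and this vector is within $\eta_2$ of $q_j$ on every coordinate outside $I$.*

*Proof.* There are $N^{O(K)}$ linear programs, each of size $N^{O(D)}$.

Fix $j$. Take $b=b_j$, and take $\theta$ within $N^{-K}/10$ of $q_{b_jj}$. Use the filter of Lemma 4.6, with $v_0$ adjusted so that $\widehat F(\emptyset)=1$. Then $|\widehat F(B)-q_j(B)|\le2N^{-K}/5$ on all sets used by the tests. The residual is thus at most $(4/5+1/10)N^{-K}$, and this program is feasible.

By Lemma 4.8, whichever solution is found has $|\widehat F(B)-q_j(B)|\le2\eta_0$. Its vector $z$ is within $2\eta_0$ of $q_j$, and its residuals in Step 2 are at most $6\eta_0$. So it is accepted.

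By Lemma 4.9, every accepted vector is within $\eta_2$ of some $q_j^l$ with $l\le N$. If $l\ge2$, it is marked because of the accepted approximation to $q_j$.

Conversely, let $z$ be within $\eta_2$ of $q_j$. Any $(z')^l$ considered in Step 3 is within $N\eta_2$ of some $q_{j'}^{l'}$ with $2\le l'\le N^2$. By (3), it differs from $z$ at $b_j$ by at least $N^{-4}-2N\eta_2>2N\eta_2$. So $z$ is not marked.

Finally, approximations to the same $q_j$ are within $2\eta_2$ of each other. By (3), approximations to different causes are farther apart than this on $I_3$. ∎

### 4.5 Conditioning of the Jacobian

Let $\mathbf f(\omega)$ be the vector of all values (1) with $|A|\le D+2$, and let $\mathbf J(\omega)$ be its Jacobian.

**Lemma 4.11.** *At the true parameters, $\|\xi\|_\infty\le N^C\|\mathbf J(\omega)\xi\|_\infty$ for every $\xi$.*

*Proof.* Let $\|\xi\|_\infty=1$, and write a dot for the derivative in direction $\xi$. Put
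$$\delta=2M\|\mathbf J(\omega)\xi\|_\infty+3N^{2-K}.$$
Fix $j$ and the filter of Lemma 4.6 on $I$. By part 2 of that lemma, the derivative of $\psi_j(q_j(B)-1)$ has magnitude at most $\delta$ whenever $|B|\le2$.

Write $x_i=q_{ij}-1$. We have $\psi_j=1$ and $q_{ij}q_{i'j}-1=x_i+x_{i'}+x_ix_{i'}$. So for distinct $i,i'\notin I$,
$$|\dot\psi_jx_i+\dot x_i|\le\delta,\qquad|\dot\psi_jx_ix_{i'}+\dot x_ix_{i'}+x_i\dot x_{i'}|\le3\delta.$$
Multiply the first expression by $x_{i'}$, add its counterpart with $i$ and $i'$ exchanged, and subtract the second expression. This gives $|\dot\psi_jx_ix_{i'}|\le5\delta$.

Choose $i,i'$ from the shift set of $j$ in $I_3$. Then $|\dot\psi_j|\le80\delta/\sigma^2$, and hence $|\dot q_{ij}|\le C\delta$ for every $i\notin I$. The choices $I=I_1$ and $I=I_2$ together cover all effects.

Differentiating (5) now gives $|\dot\rho_j|\le N^C\delta$. Differentiating (1) at $A=\{i\}$ gives $|\dot\lambda_i|\le N^C\delta$. Thus $1\le N^C\delta$, which proves the lemma when $K$ is large. ∎

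**Lemma 4.12** (Refinement). *There is a constant $C_1$, independent of $K$, such that the following holds for large $K$. Given $\omega_0$ with $\|\omega_0-\omega\|_\infty\le N^{-C_1}$, and $\widehat{\mathbf f}$ within $\tau=\varepsilon N^{-2K}$ of $\mathbf f(\omega)$ in $\ell_\infty$, one can estimate $\omega$ within $\varepsilon$ in time $N^{O_K(1)}\operatorname{polylog}(2/\varepsilon)$.*

*Proof.* Within distance $1/N$ of $\omega$, formula (1) remains defined, and each of its second partial derivatives is at most $C$. On this ball, $\mathbf J$ is therefore $N^5$-Lipschitz in the $\ell_\infty\to\ell_\infty$ operator norm. For large $C_1$, Lemma 4.11 gives $\|\xi\|_\infty\le G\|\mathbf J(\omega_0)\xi\|_\infty$ with $G=2N^C$, and we may assume $2GN^{5-C_1}\le1/2$.

By linear programming duality, $\mathbf J(\omega_0)$ has a left inverse $\Gamma$ whose rows have $\ell_1$ norm at most $G$. Compute one, and iterate
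$$\omega_{s+1}=\omega_s+\Gamma\big(\widehat{\mathbf f}-\mathbf f(\omega_s)\big).$$
Then
$$\omega_{s+1}-\omega=\Gamma\big[\mathbf J(\omega_0)(\omega_s-\omega)-\mathbf f(\omega_s)+\mathbf f(\omega)\big]+\Gamma\big(\widehat{\mathbf f}-\mathbf f(\omega)\big).$$
Let $\Delta_s=\|\omega_s-\omega\|_\infty$. If $\Delta_s\le N^{-C_1}$, the segment from $\omega$ to $\omega_s$ stays within $2N^{-C_1}$ of $\omega_0$. Hence $\Delta_{s+1}\le\Delta_s/2+G\tau$. For large $K$ we have $G\tau\le\varepsilon N^{-C_1}/8$. So the iterates remain in the ball, and $O(\log(2/\varepsilon))$ steps suffice. ∎

### 4.6 Putting Everything Together

> **Algorithm 2:** LearnNetwork$(N,\varepsilon)$
>
> 1. Draw the blocks $I_1,I_2,I_3$. Estimate $f(A)$ within $\varepsilon N^{-2K}$ for all $|A|\le D+t+1$.
> 2. Run FindCauses$(I_1)$ and FindCauses$(I_2)$. Match vectors that are within $2\eta_2$ on $I_3$, and merge each pair into a vector $\widehat q_j\in[0,1]^n$.
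> 3. Using the corresponding filter $v$ on $I_1$, set $\widehat\rho_j=1/\sum_Av(A)\widehat q_j(A)$. Solve (1) at $A=\{i\}$ for $\widehat\lambda_i$.
> 4. Refine $(\widehat\lambda,\widehat\rho,\widehat q)$ by Lemma 4.12. Clip each parameter to its range, and return the result with $\widehat p_j=\widehat\rho_j/(1+\widehat\rho_j)$.

*Proof of Theorem 4.1.* Condition on the event of Section 4.1, which has probability at least $1-1/N$ and does not involve $\varepsilon$. By Lemma 2.4, Step 1 succeeds with probability at least $1-1/N$ using $N^{O_K(1)}/\varepsilon^2$ samples.

By Lemma 4.10 and (3), Step 2 finds $m$, matches the vectors correctly, and gives $\|\widehat q_j-q_j\|_\infty\le\eta_2$.

The filter in Step 3 was accepted with a vector $z$ close to $q_j$. Its response therefore passes $T(b_j,z_{b_j},2\eta_1)$, and Lemma 4.8 gives $|\psi_j-1|\le N^{C-cK}$. By (5),
$$\Big|\sum_Av(A)\widehat q_j(A)-\frac1{\rho_j}\Big|\le MD\eta_2+\frac{|\psi_j-1|}{\rho_j}\le N^{C-cK}.$$
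Since $1/\rho_j\ge\sigma$, the error in $\widehat\rho_j$ is at most $N^{C-cK}$. By (1), the same holds for $\widehat\lambda_i$.

We now fix $K$ so that this error is at most $N^{-C_1}$ and all earlier requirements on $K$ hold. This is possible because $C$, $c$ and $C_1$ do not depend on $K$. We then fix $C_*$. Lemma 4.12 gives accuracy $\varepsilon$, and neither clipping nor the map $\rho\mapsto\rho/(1+\rho)$ increases the error. The running time follows from Lemmas 2.4, 4.10 and 4.12. Every tolerance is polynomial in $\varepsilon/N$, so $O_K(\log(N/\varepsilon))$ bits of precision suffice. ∎

### 4.7 Necessity of Polynomially Many Children

**Theorem 4.13.** *For every integer $s\ge1$, put $\alpha=1/(4s+4)$. For large $k$ there is a $(1/2,k,\lceil k^\alpha\rceil)$-smoothed network of size $4k$, with $\Pr[X_i=0]\ge1/(4k)$ for all $i$, such that any estimator using $k^s$ samples solves Problem 1 at accuracy $1/4$ with probability $o(1)$.*

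*Proof.* Take the complete bipartite graph on $k$ causes and $d=\lceil k^\alpha\rceil$ effects. Let $p_j=e^{\lambda_i}=1/k$, and let the weights be uniform on $[0,1]$. Then $\Pr[X_i=0]\ge k^{-1}(1-1/k)^k\ge1/(4k)$.

Put $\ell=2s+2$. Because of the leaks, a sample has at least $\ell$ zeros with probability at most $(d/k)^\ell\le k^{-s-1}$. So with probability at least $1-1/k$, every sample has fewer than $\ell$ zeros. There are at most $(d+1)^\ell=O(\sqrt k)$ such patterns. On this event, the histogram of the samples takes at most $2^{O(\sqrt k\log k)}$ values.

The order of the samples is uniform given their histogram. We may thus view the estimator as a function of the histogram and of randomness independent of the network. Fix this randomness. A fixed output is within $1/4$ of the weights, up to relabeling, with probability at most $k!\,2^{-kd}\le2^{-k}$. A union bound over histograms shows that the success probability is at most $1/k+2^{-k+O(\sqrt k\log k)}$. ∎

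### 4.8 Example of an Overcomplete Network

**Example 4.14.** Wire each of $m=n^{10}$ causes to all $n$ effects, with no leaks. Give $\lfloor\log_2n\rfloor$ causes prior $3/4$ and the others prior $1/m$. Let each weight be uniform on an adversarially chosen subinterval of $[0,1]$ of length $1/100$. Each effect is off with probability at least $1/(4n^2)$.

Every set of effects is coupled by all the causes, and the pairwise and third-order statistics are far fewer than the parameters. Theorem 4.1 applies with $N=k=m$ and $\alpha=1/20$, and it recovers the network to any accuracy in polynomial time.
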